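\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eifn}{\textnormal{EI-FN}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Consistency for\\ Bayesian Optimization of Function Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the expected improvement for function networks (EI-FN), which Astudillo and Frazier (2021) proved to be asymptotically consistent. Their proof shows that the Gaussian process posterior at each node converges uniformly on compact sets, carries this convergence through the network by induction, and finishes with the martingale convergence theorem. We give a half-page proof that needs none of these steps. The improvements actually observed tend to zero, because they are the increments of a bounded monotone sequence. The simulated improvements that EI-FN averages have the same distribution, so they tend to zero in probability. Dominated convergence then yields the theorem at full strength, without the original assumption of bounded covariance functions. Finally, we show by example that the domination assumption shared by both proofs cannot be omitted.
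\end{abstract}

\section{Introduction}
\label{sec:intro}

We study Bayesian optimization (BO) of an objective $g$ computed by a directed acyclic network of expensive functions $f_1,\ldots,f_K$, all of whose outputs are observed. \citet{af21} place a Gaussian process (GP) prior on each node and evaluate wherever the expected improvement of $g$ is largest. They call this acquisition function EI-FN. Their main theorem says that the best value found converges almost surely to the maximum of $g$, although the evaluated points need not be dense.

To see where the work in their proof lies, take the two-node chain $g(x)=f_2(f_1(x))$. The aim is to show that the expected improvement at the chosen points becomes small. One passes to a convergent subsequence of these points and shows that the uncertainty about $f_1$ vanishes along it. The second node is harder, because under the posterior its input is random. One therefore needs the posterior mean and variance of $f_2$ to converge uniformly on compact sets, and one must identify their limits at the limiting input. A larger network calls for an induction over its nodes.

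In this paper, we prove the theorem without examining the limit of any posterior. Each evaluation raises the best observed value by some amount, which we call the \emph{realized} improvement. These amounts tend to zero under any sampling rule, simply because $g$ is bounded. EI-FN is the average of a \emph{simulated} improvement, in which the next observation is replaced by a draw from its posterior. Under the prior, the realized and simulated improvements have the same distribution. Since convergence to zero in probability depends only on distributions, it passes from the former to the latter. The argument is the same for the chain above and for any other network.

The resulting proof uses only Fubini's theorem, dominated convergence, and the fact that a sequence converging in probability has an almost surely convergent subsequence. It requires three of the four original assumptions.

\section{Related Work}
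\label{sec:related}

The expected improvement goes back to \citet{mockus75} and was popularized by \citet{jones98}. For a single GP, \citet{vb10} prove consistency by showing that the evaluations are dense, under a condition on the covariance function. \citet{bull11} gives convergence rates, and \citet{yarotsky13} exhibits fixed objectives on which the method fails. \citet{af19} extend consistency to composite functions.

The closest work is \citet{af21}, which contains the theorem and the only earlier proof of it that we know. We keep its outline, which also appears in \citet{vb10}: first show that the largest expected improvement vanishes along a subsequence, and then compare with an arbitrary fixed point. The use of dominated convergence over the simulation variable and the closing reduction to a countable dense set are also taken from \citet{af21}.

Our proof also owes an idea to \citet{bbg19}, who treat the expected improvement for a continuous GP as the expected one-step decrease of the supermartingale $\E_n[\max g-g_n^*]$ (see \S\ref{sec:approach} for notation). Like them, we obtain small expected gains from the fact that the total gain is finite. Their argument uses the integrability of $\max g$, which is automatic for a continuous GP but is not among the hypotheses for networks. We only need the total gain to be finite on each sample path.

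Replacing a random variable by a copy with the same conditional distribution is a familiar device. It underlies tangent sequences in decoupling theory \citep{dg99} and the analysis of posterior sampling by \citet{rv14}. Our contribution is to apply it to the improvements, where it removes the need for posterior convergence.

Later theory for function networks addresses other questions. It includes regret bounds for other algorithms \citep{ls22,kp25} and the convergence of Monte Carlo approximations to a knowledge gradient acquisition function \citep{buathong24}.

\section{Problem Setting}
\label{sec:problem}

We use the setting and notation of \citet{af21}. The decision vector $x$ ranges over a set $\X\subset\R^D$. Node $k$ receives the coordinates of $x$ indexed by $I(k)\subset\{1,\ldots,D\}$ and the outputs of its parents $J(k)\subset\{1,\ldots,k-1\}$. It applies $f_k:\R^{|I(k)|}\times\R^{|J(k)|}\to\R$ to them and outputs
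\begin{equation*}
h_k(x)=f_k\left(x_{I(k)},h_{J(k)}(x)\right),\qquad k=1,\ldots,K.
\end{equation*}
We wish to maximize $g=h_K$ over $\X$.

Evaluating the network at $x_n$ reveals $h_1(x_n),\ldots,h_K(x_n)$ without noise. Let $\F_n$ be the sigma algebra generated by the first $n$ evaluations, with $\F_0$ trivial. Throughout, $(x_n)_{n\ge1}$ is a \emph{sequential design}, meaning that each $x_{n+1}$ is $\F_n$-measurable. The best value seen by time $n\geq 1$ is $g_n^*=\max_{i\le n}g(x_i)$.

\section{Consistency from Realized Improvements}
\label{sec:approach}

We first recall the statistical model (\S\ref{sec:model}) and the acquisition function (\S\ref{sec:eifn}). We then state the results (\S\ref{sec:ac}) and compare the two proofs (\S\ref{sec:discussion}).

\subsection{Statistical Model}
\label{sec:model}

Under the prior $\prob$, the functions $f_1,\ldots,f_K$ are independent GPs. A known node is a GP with zero covariance. Given $\F_n$, the nodes are still independent GPs, and we denote their mean and standard deviation functions by $\mu_{n,k}$ and $\sigma_{n,k}$. We write $\E_n=\E[\,\cdot\mid\F_n]$.

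The network is simulated from this posterior one node at a time. For $x\in\X$ and $z\in\R^K$, set
\begin{equation}
\label{eq:recursion}
\widehat h_{n,k}(x,z)=\mu_{n,k}(u_k)+\sigma_{n,k}(u_k)\,z_k,
\qquad u_k=\left(x_{I(k)},\widehat h_{n,J(k)}(x,z)\right),
\end{equation}
for $k=1,\ldots,K$, and let $\widehat g_n=\widehat h_{n,K}$. Adjoin to the probability space, as an independent factor, a standard normal vector $Z\in\R^K$, whose density we call $\varphi$. The simulation is exact: for every $\F_n$-measurable point $X\in\X$,
\begin{equation}
\label{eq:sampling}
g(X)\text{ and }\widehat g_n(X,Z)\text{ have the same conditional distribution given }\F_n.
\end{equation}
These facts belong to the description of the model in \citet{af21}, and their proof uses them too. To be self-contained, we verify them in \S\ref{supp:posterior}.

\subsection{Expected Improvement for Function Networks}
\label{sec:eifn}

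With $\{t\}^+=\max\{t,0\}$, the acquisition function at time $n\ge1$ is
\begin{equation}
\label{eq:eifn}
\eifn_n(x)=\E_n\left[\{g(x)-g_n^*\}^+\right]
=\int_{\R^K}\{\widehat g_n(x,z)-g_n^*\}^+\varphi(z)\,dz .
\end{equation}
The second equality follows from \eqref{eq:sampling}. The integral, which takes values in $[0,\infty]$, defines $\eifn_n$ at all $x$ simultaneously.

\subsection{Asymptotic Consistency of EI-FN without Posterior Convergence}
\label{sec:ac}

We work under Assumptions B.1, B.2 and B.4 of \citet{af21}, restated below. Their Assumption B.3, that the prior covariance functions are bounded, is not needed.

\begin{assumption}
\label{a:compact}
The set $\X$ is compact.
\end{assumption}

\begin{assumption}
\label{a:continuous}
Each $f_k$ has almost surely continuous sample paths.
\end{assumption}

\begin{assumption}
\label{a:dominated}
For almost every realization of $f_1,\ldots,f_K$, there is a function $\beta$ with $\int\beta(z)\varphi(z)\,dz<\infty$ such that $|\widehat g_n(x_{n+1},z)|\le\beta(z)$ for all $n$ and $z$. The function $\beta$ may depend on the realization.
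\end{assumption}

The following is Theorem 1 of \citet{af21}, with one hypothesis fewer. We prove it in \S\ref{supp:thm1}.

\begin{theorem}
\label{thm:ac}
Let $(x_n)_{n\geq 1}$ be a sequential design with $x_{n+1}\in\argmax_{x\in\X}\eifn_n(x)$ for every $n\ge1$. Under Assumptions \ref{a:compact}--\ref{a:dominated},
\begin{equation*}
\lim_{n\to\infty}g_n^*=\max_{x\in\X}g(x)\qquad\text{almost surely under the prior.}
\end{equation*}
\end{theorem}

Assumption \ref{a:dominated} is used once, to exchange a limit and an integral. Without some condition of this kind, EI-FN can spend all of its evaluations on ever larger and ever less likely payoffs. The next result makes this precise. It is proved in \S\ref{supp:prop1} and plays no part in the proof of Theorem \ref{thm:ac}.

\begin{proposition}
\label{prop:example}
There is a two-node network with bounded prior covariance functions, satisfying Assumptions \ref{a:compact} and \ref{a:continuous}, and a sequential design with the following properties. For every $n\ge1$, the function $\eifn_n$ is finite and is maximized at $x_{n+1}$. With positive probability, $\lim_n g_n^*<\max_{x\in\X}g(x)$.
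\end{proposition}

\subsection{Discussion}
\label{sec:discussion}

The proof of \citet{af21} consists of six lemmas and a concluding argument. It has three substantial ingredients.
\begin{itemize}
\item The posterior means and standard deviations converge uniformly on compact sets (their Lemma B.3). This rests on Proposition 2.9 of \citet{bbg19}.
\item Along a convergent subsequence of the design, the simulated network converges to the true one at the limit point (their Lemma B.4). This is an induction over the nodes.
\item Posterior probabilities converge, by the martingale convergence theorem. This turns a statement along a random subsequence into a statement about the full sequence.
\end{itemize}
One equality in distribution replaces the first two. It also produces a \emph{deterministic} subsequence, along which we can simply take expectations, and this removes the third.

Our proof uses Gaussianity and the network structure only through \eqref{eq:sampling} and the continuity of $g$. It therefore applies to any prior on continuous objectives whose posterior has an exact, jointly measurable simulator satisfying Assumption \ref{a:dominated}.

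\section{Conclusion}
\label{sec:conclusion}

We gave a short proof that EI-FN is asymptotically consistent. Realized improvements must vanish, simulated improvements share their distribution, and so a rule that maximizes expected improvement can leave no better point behind.

The result has the same limitations as the original. First, it holds almost surely under the prior, not for every fixed objective. Second, it provides no rate of convergence. Third, Assumption \ref{a:dominated} must be checked for the model at hand. In view of Proposition \ref{prop:example}, it would be interesting to characterize the network priors under which EI-FN is consistent.

\appendix

\section{Proof of Theorem 1}
\label{supp:thm1}

\begin{proof}
Define the realized and simulated improvements by
\begin{equation*}
\Delta_n=\{g(x_{n+1})-g_n^*\}^+,\qquad
\widehat\Delta_n(z)=\{\widehat g_n(x_{n+1},z)-g_n^*\}^+ .
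\end{equation*}

\emph{Step 1: the realized improvements vanish.}
Almost surely, $g$ is a composition of continuous functions, so it is continuous and hence bounded on the compact set $\X$. The nondecreasing sequence $g_n^*$ then has a finite limit $g_\infty^*\le\max_\X g$, and $\Delta_n=g_{n+1}^*-g_n^*\to0$.

\medskip
\emph{Step 2: the expected improvements vanish along a subsequence.}
Since $x_{n+1}$ and $g_n^*$ are $\F_n$-measurable, \eqref{eq:sampling} shows that $\widehat\Delta_n(Z)$ and $\Delta_n$ have the same distribution. Thus $\widehat\Delta_n(Z)\to0$ in probability, and hence almost surely along some deterministic subsequence $(n_m)$. By Fubini's theorem, for almost every realization of $f_1,\ldots,f_K$ we have $\widehat\Delta_{n_m}(z)\to0$ for almost every $z$. Assumption \ref{a:dominated} and $g_n^*\ge g_1^*$ give $0\le\widehat\Delta_n(z)\le\beta(z)+|g_1^*|$. Dominated convergence in $z$, with the realization held fixed, now yields
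\begin{equation*}
\eifn_{n_m}(x_{n_m+1})=\int_{\R^K}\widehat\Delta_{n_m}(z)\varphi(z)\,dz\longrightarrow0
\qquad\text{almost surely.}
\end{equation*}

\emph{Step 3: no point is better than $g_\infty^*$.}
Fix $x\in\X$ and let $W=\min\left\{1,\{g(x)-g_\infty^*\}^+\right\}$. Because $g_\infty^*\ge g_n^*$ and $x_{n+1}$ maximizes $\eifn_n$, we have $\E_n[W]\le\eifn_n(x)\le\eifn_n(x_{n+1})$ almost surely. Also $\E_n[W]\le1$. By Step 2 and bounded convergence,
\begin{equation*}
\E[W]=\E\big[\E_{n_m}[W]\big]\le\E\big[\min\{1,\eifn_{n_m}(x_{n_m+1})\}\big]\longrightarrow0 .
\end{equation*}
Hence $g(x)\le g_\infty^*$ almost surely. With probability one this holds for all $x$ in a countable dense subset of $\X$, and then for all $x\in\X$ by continuity. Therefore $g_\infty^*=\max_\X g$ almost surely.
\end{proof}

\section{Proof of Proposition 1}
\label{supp:prop1}

\begin{proof}
Let $\X=[-1,1]$ and $p_j=2^{-j}$ for $j\ge1$. Choose continuous functions $\psi_j:\R\to[0,1]$ with disjoint supports in $(0,1)$ and $\psi_j(p_j)=1$. Let $\xi_1,\xi_2,\ldots$ be independent standard normal variables. Define $g(x)=f_2(x,f_1(x))$, where
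\begin{equation*}
f_1(x)=\sum_{j\ge1}\frac{\xi_j}{j}\psi_j(x),\qquad
f_2(x,y)=\{-x\}^++\sum_{j\ge1}c_j\psi_j(x)\{y-j\}^+ .
\end{equation*}
The constants $c_j>0$ are chosen so that $g(p_j)=c_j\{\xi_j/j-j\}^+$ has mean $2+1/j$.

The GP $f_1$ has variance at most $1$. Its series converges uniformly almost surely, because $\xi_j/j\to0$ and the supports are disjoint, so its paths are continuous. The known function $f_2$ is continuous, because only finitely many of its terms are nonzero when $y$ is bounded. The network thus satisfies the stated assumptions. By symmetry and Chebyshev's inequality,
\begin{equation*}
q_j:=\prob(g(p_j)>0)=\prob(\xi_j>j^2)\le\frac{1}{2j^4}.
\end{equation*}

Start at $x_1=0$, so that $g_1^*=0$, and suppose that $x_2,\ldots,x_n$ are among the points $p_j$. If $p_j$ has been evaluated, then $\eifn_n(p_j)=0$. If it has not, then $\xi_j$ retains its prior distribution, and so
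\begin{equation*}
2+1/j-g_n^*q_j\le\eifn_n(p_j)\le2+1/j .
\end{equation*}
As $j\to\infty$, the values $\eifn_n(p_j)$ tend to $2$ and are eventually strictly greater than $2$. They therefore attain a maximum, which lies in $(2,3]$. This is also the maximum over $\X$, since $g\le g(p_j)$ on the support of $\psi_j$ and $g\le1$ outside all the supports. Let $x_{n+1}$ be the maximizing $p_j$ of smallest index.

This design maximizes EI-FN at every step and evaluates only $0$ and points $p_j$. With probability at least $1-\sum_jq_j>0$, every $g(p_j)$ is zero. On that event $g_n^*=0$ for all $n$, whereas $g(-1)=1$.
\end{proof}

\section{Posterior Distributions and Exact Simulation}
\label{supp:posterior}

Here we check the standard facts recalled in \S\ref{sec:model}, allowing adaptive inputs and degenerate covariances. The prior means and covariances are continuous under Assumption \ref{a:continuous}, because almost sure convergence of Gaussian vectors implies convergence of their means and covariances.

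\paragraph{Observing one node.}
Suppose that, given a sigma algebra $\mathcal G$, the nodes are independent GPs with continuous, $\mathcal G$-measurable means $m_k$ and covariances $S_k$. Let $U$ be a $\mathcal G$-measurable input to node $k$, and let $Y=f_k(U)$. Conditionally on $\mathcal G$, the point $U$ is fixed, so $Y\sim\mathcal N(m_k(U),S_k(U,U))$.

Put $c(u)=S_k(u,U)/S_k(U,U)$, with $c\equiv0$ if the denominator is zero. Given $\mathcal G$, the process $f_k-c\,Y$ is jointly Gaussian with $Y$ and uncorrelated with it, hence independent of it. It follows that, given $\mathcal G$ and $Y$, the nodes are again independent GPs. Only the law of node $k$ changes. Its new mean and covariance are
\begin{equation*}
m_k(u)+c(u)\big(Y-m_k(U)\big)\qquad\text{and}\qquad S_k(u,v)-c(u)S_k(U,v).
\end{equation*}
These are continuous in their arguments and measurable in the data, so they are jointly measurable.

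\paragraph{Observing the network.}
Suppose that the hypothesis above holds for $\mathcal G=\F_n$, as it does for $n=0$. Let $X\in\X$ be $\F_n$-measurable. Apply the one-node update for $k=1,\ldots,K$ in turn, at the inputs $U_k=(X_{I(k)},h_{J(k)}(X))$. When node $k$ is reached, $U_k$ is already known and $f_k$ still has its time-$n$ law. Hence
\begin{equation*}
h_k(X)\mid\F_n,h_1(X),\ldots,h_{k-1}(X)\ \sim\ \mathcal N\left(\mu_{n,k}(U_k),\sigma_{n,k}(U_k)^2\right).
\end{equation*}
The recursion \eqref{eq:recursion} at $(X,Z)$ generates its coordinates from these same successive conditional laws, which proves \eqref{eq:sampling}. Taking $X=x_{n+1}$ shows that the hypothesis holds for $\F_{n+1}$, and so it holds for all $n$ by induction. Finally, $\widehat g_n(X,z)$ is a composition of jointly measurable maps. It is therefore jointly measurable in the data and $z$, as Fubini's theorem requires in \S\ref{supp:thm1}.

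\end{document}
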